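\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On Reducing Mixed-Integer Conic Convexification to Polyhedral Convexification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reducing Conic to Polyhedral Convexification}
\institute{}
\maketitle

\begin{abstract}
A few special mixed-integer conic sets are known to have convex hulls described by a polyhedron and a small conic system. We show that this holds for almost every mixed-binary set defined by linear constraints and by quadratic constraints that are strictly convex in the continuous variables. We give a polynomial-size reformulation, made of a mixed-binary linear system and small conic constraints, such that convexifying the linear system alone yields the exact convex hull for all but an exponentially small fraction of the quadratic data. Exceptions are unavoidable. For one ellipsoid with nonnegative continuous variables, an exact semidefinite formulation can need a conic part of size $2^{n^{\Omega(1)}}$, however many linear inequalities it uses.
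\end{abstract}

\section{Introduction}

This paper is about the convex hull of
\begin{equation}\label{eq:Z}
\cZ:=\{z=(x,y)\in\{0,1\}^n\times\R^m:\ \sigma_l(z)\ge0\ (l\in[p]),\ \ g_j(z)\le0\ (j\in[J])\},
\end{equation}
where $n,m,J\ge1$, each $\sigma_l$ is affine with integer coefficients, and each $g_j$ is a quadratic polynomial whose quadratic part in $y$, written $y^\top Q_jy$, is positive definite.

Every constraint $g_j\le0$ has the second-order conic (SOC) form $\|Ax+By+d\|_2\le\sqrt{q(x)}$ with $q$ quadratic. For one such constraint and free $y$, Du, Chen and Wei~\cite{DCW} obtain the convex hull by replacing the right-hand side with its concave envelope. The hull is then given by a polyhedron and one cone. Their work leaves two difficulties. First, the description fails under $y\ge0$ \cite[Example~2]{DCW}, although their motivating chance-constrained models have bounded $y$ and several conic constraints. Second, the envelope of $\sqrt q$ is not available to solvers. They use instead the square root of the envelope of $q$, which cuts for the Boolean quadric polytope (BQP) can generate, and this leaves a gap.

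Both difficulties belong to one question. A branch-and-cut solver adds linear inequalities on demand, while its conic constraints are fixed at the start. \emph{Can polynomially many small conic constraints be chosen so that mixed-integer linear cuts complete the description of $\conv(\cZ)$?}

Earlier work falls into three groups. The first applies to general sets. Disjunctive programming~\cite{CS} is exact but uses $2^n$ copies of the conic constraints. Lifted polyhedral relaxations~\cite{BN} and sawtooth relaxations~\cite{BHH,Yar} are small but approximate. The second group builds compact formulations for structured indicator problems from decision diagrams or dynamic programs~\cite{Choi,FG}; in~\cite{FG} the exactness is probabilistic. Closest to our work is the third group, which answers the question for special sets. Besides~\cite{DCW}, it covers diagonal constraints without upper bounds on $y$~\cite{AG}, homogeneous conic constraints on separate groups of variables~\cite{KKLS}, and quadratic epigraphs with indicators~\cite{WAGK}. In the last case, Wei, Atamt\"urk, G\'omez and K\"u\c{c}\"ukyavuz describe the hull by one semidefinite constraint and a polytope whose vertices have a compact mixed-integer linear description. None of the results in this group allows general linear constraints on $y$ or several general quadratic constraints sharing the same $y$.

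We show that the answer is yes for almost all data and no in the worst case. In Section~\ref{sec:ideal} we construct a mixed-binary \emph{linear} set $\cM$ of polynomial size, with additional matrix variables $K$, and prove under two general position assumptions that
\begin{equation}\label{eq:main}
\conv(\cZ)=\proj_z\{(z,K)\in\conv(\cM):\ K\succeq0\}.
\end{equation}
The blocks of $K$ have order $2m$. When the linear constraints on $y$ are bounds, possibly depending on $x$, they reduce to three-dimensional SOC constraints. In Section~\ref{sec:appl} we prove that the assumptions hold for all but an exponentially small fraction of the quadratic data, whatever the linear constraints are. For such rational instances, BQP cuts on polynomially many variables close the whole gap. In Section~\ref{sec:lower} we exhibit instances with $J=1$ that need a conic part of size $2^{\Omega(n)}$ even when linear inequalities are free of charge. A bound of $2^{n^{\Omega(1)}}$ holds when the only linear constraints are $y\ge0$.

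\noindent\textbf{Notations.} We write $[k]=\{1,\dots,k\}$. Gradients $\nabla$ are taken with respect to $y$, and the norm of a polynomial is that of its coefficient vector. For $I\subseteq[p]$, $\Pi_I$ is the orthogonal projector onto $\{e\in\R^m:\nabla\sigma_l^\top e=0,\ l\in I\}$. The size parameter $N\ge n+m+p+J$ is an integer such that all coefficients in~\eqref{eq:Z} have absolute value at most $2^N$ and $Q_j\succeq2^{-N}\mathrm{Id}$ for all $j$. We write $a\lesssim b$ if $a\le2^{N^c}b$, and call a rational vector \emph{short} if its encoding length is at most $N^c$. In both cases $c$ is an absolute constant that may change between occurrences. For example, $g_1(z)\le1$ with $x$ binary implies $\|z\|\lesssim1$, and the columns of every $\Pi_I$ are short.

\section{Ideal Formulation for $\cZ$}\label{sec:ideal}

A \emph{flat over} $x\in\{0,1\}^n$ is a nonempty set $F=\{(x,y):\sigma_l(x,y)=0,\ l\in I\}$ with $I\subseteq[p]$. An affine function $w$ is \emph{$\delta$-tangent at $x$} if there are such a flat, a point $z\in F$ and $\lambda\in\R^J_+$ satisfying
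\begin{equation}\label{eq:tangent}
g(z)\le0,\qquad\lambda^\top g(z)=0,\qquad\Pi_I\nabla(w+\lambda^\top g)(z)=0
\end{equation}
and $|w(z)|<\delta\|\lambda\|_1$. We make two assumptions, both of which become weaker as $N$ grows.

\medskip\noindent\textbf{Assumption 1.} \emph{Every flat $F$ satisfies $|\min_{z\in F}\max_jg_j(z)|\ge2^{-N}$.}

\smallskip\noindent\textbf{Assumption 2.} \emph{No affine function is $2^{-N}$-tangent at more than $s:=m(n+m)$ points $x$.}

\medskip
The set $\cM$ depends on two parameters $\epsilon,\eta>0$. It keeps the constraints $x\in\{0,1\}^n$ and $\sigma(z)\ge0$ and has three further ingredients.

\emph{Folding.} Use the $LDL^\top$ factorization to write $y^\top Q_jy=\sum_{k=1}^m\beta_{jk}(b_{jk}^\top y)^2$, where $2^{-N}\le\beta_{jk}\le2^N$. Let $\tau_{jk}\in[0,\epsilon]$ be the distance from $b_{jk}^\top y$ to $2\epsilon\mathbb Z$. As in~\cite{BHH,Yar}, the difference $(b_{jk}^\top y)^2-\tau_{jk}^2$ is piecewise affine in $y$. We introduce a variable $\rho_{jk}$ standing for $\tau_{jk}^2$ and impose
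\begin{equation}\label{eq:fold}
g_j(z)+\sum_k\beta_{jk}(\rho_{jk}-\tau_{jk}^2)\le0,\qquad0\le\rho_{jk}\le\epsilon^2.
\end{equation}

\emph{Nearly active constraints.} For each $h\in[m+1]$, binary variables select a set $I_h\subseteq[p]$ such that
\begin{equation}\label{eq:active}
\sigma_l(z)\le2h\eta\ \ (l\in I_h),\qquad\sigma_l(z)\ge2h\eta\ \ (l\notin I_h).
\end{equation}

\emph{Hashing.} Identify $x$ with the integer $\sum_i2^{i-1}x_i$, and let $\mathcal S$ consist of the residue classes modulo each of the first $ns$ primes. Then $|\mathcal S|=O((ns)^2\log(ns))$. If $x\in T\subseteq\{0,1\}^n$ and $|T|\le s$, the product of the differences between $x$ and the other members of $T$ has fewer than $ns$ prime factors. Hence, as in~\cite{FKS},
\begin{equation}\label{eq:hash}
S\cap T=\{x\}\quad\text{for some }S\in\mathcal S.
\end{equation}

Let $K$ be block diagonal, with one block
\begin{equation}\label{eq:K}
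K_{S,h,j,k}=\mathbf 1[x\in S]\;\Pi_{I_h}\otimes\begin{pmatrix}1&\tau_{jk}\\\tau_{jk}&\rho_{jk}\end{pmatrix}
\end{equation}
for each $(S,h,j,k)\in\mathcal S\times[m+1]\times[J]\times[m]$. We define $\cM$ as the set of all pairs $(z,K)$ obtained in this way.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2$ such that, for $\eta=2^{-N^{c_1}}$ and $\epsilon=2^{-N^{c_2}}$, Assumptions 1 and 2 imply~\eqref{eq:main}. The set $\cM$ is the projection of a bounded mixed-binary linear system with $N^{O(1)}$ variables and constraints. For rational data, this system is computable in time polynomial in $N$ and the input length.
\end{theorem}

The linear system is written out in Appendix~\ref{app:milp}. The idea behind~\eqref{eq:main} is as follows. Sharing one conic constraint among many values of $x$ causes an error, and folding makes this error of order $\epsilon^2$. A valid inequality has enough slack to absorb the error, with two exceptions. It may be nearly tangent at a few values of $x$, which hashing keeps apart. It may also be nearly tight along polyhedral faces for many values of $x$, and the projectors remove these from the shared constraint. The next lemma, proved in Appendix~\ref{app:proofs}, supplies the last step.

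\begin{lemma}\label{lem:select}
Suppose Assumption 1 holds and $c_1$ is a sufficiently large absolute constant. Let $\bar z\in\cZ$ and $u=\sum_l\nu_l\nabla\sigma_l-\sum_j\lambda_j\nabla g_j(\bar z)$, where $\nu,\lambda\ge0$ are supported on the constraints active at $\bar z$ and $\lambda\ne0$. Put $I(t)=\{l:\sigma_l(\bar z)\le t\eta\}$. Then there are $h\in[m+1]$ and $a\in\R^m$ with $\|a\|\lesssim1$ such that
\begin{enumerate}
\item[(a)] $a^\top\Pi_Ia=1$ whenever $I(2h-1)\subseteq I\subseteq I(2h+1)$;
\item[(b)] $\|\lambda\|_1\,a^\top\Pi_Ia\lesssim\|\Pi_Iu\|$ for every $I\subseteq[p]$.
\end{enumerate}
\end{lemma}

\begin{proof}[of Theorem \ref{thm:main}]
Fix $\eta$ as in Lemma~\ref{lem:select}, so that $\eta\gtrsim1$. No implicit constant below depends on $\epsilon$, which is chosen last. Every $z\in\cZ$ lifts to a point of $\cM$ with $\rho_{jk}=\tau_{jk}^2$, and then $K\succeq0$. This gives the inclusion $\subseteq$ in~\eqref{eq:main}.

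Let $X$ be the set of values of $x$ that occur in $\cM$. By~\eqref{eq:fold}, $g_j\le m2^N\epsilon^2<2^{-N}$ on $\cM$. For $x\in X$, minimize $\max_jg_j(x,y)$ subject to $\sigma(x,y)\ge0$. By convexity, the value equals the minimum over the flat of constraints active at a minimizer. By Assumption 1 it is at most $-2^{-N}$. Thus the fiber of $\cZ$ over $x$ is nonempty and satisfies Slater's condition.

Since $\conv(\cZ)$ is compact, it remains to show that every affine $w$ that is nonnegative on $\cZ$ is nonnegative on the right-hand side of~\eqref{eq:main}. Put $u=\nabla w$. For $x\in X$, let $z^x=(x,y^x)$ minimize $w$ on the fiber, with value $\gamma_x\ge0$ and multipliers $\nu^x,\lambda^x$. Put $\kappa_x=\|\lambda^x\|_1$. Then
\begin{equation}\label{eq:kkt}
u=\sum_l\nu^x_l\nabla\sigma_l-\sum_j\lambda^x_j\nabla g_j(z^x).
\end{equation}
Expand the Lagrangian around $y^x$ and apply~\eqref{eq:fold}. At every point of $\cM$ over $x$ we obtain
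\begin{equation}\label{eq:lagr}
w(z)\ge\gamma_x+\sum_l\nu^x_l\sigma_l(z)+\sum_{j,k}\lambda^x_j\beta_{jk}\Big[\big(b_{jk}^\top(y-y^x)\big)^2+\rho_{jk}-\tau_{jk}^2\Big].
\end{equation}

Let $T=\{x\in X:\gamma_x<2^{-N}\kappa_x\}$. Assumption 2 gives $|T|\le s$. For each $x\in T$, choose $S_x$ by~\eqref{eq:hash}, and choose $h_x,a^x$ by applying Lemma~\ref{lem:select} to~\eqref{eq:kkt}. Let $\tau^x_{jk}$ be the value of $\tau_{jk}$ at $y^x$, put $v^x_{jk}=a^x\otimes(-\tau^x_{jk},1)^\top$, and define
\[
\psi_x(K)=\sum_{j,k}\lambda^x_j\beta_{jk}\,(v^x_{jk})^\top K_{S_x,h_x,j,k}\,v^x_{jk}.
\]
This function is linear in $K$ and nonnegative when $K\succeq0$. It therefore suffices to prove that the linear inequality
\begin{equation}\label{eq:cut}
w(z)\ge\sum_{x\in T}\psi_x(K)
\end{equation}
holds on $\cM$, since it then holds on $\conv(\cM)$.

Take a point of $\cM$ with $z=(x',y)$, and put $\omega_x=\mathbf 1[x'\in S_x]\,(a^x)^\top\Pi_{I_{h_x}}a^x$. Then $0\le\omega_x\lesssim1$ and
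\begin{equation}\label{eq:psi}
\psi_x(K)=\omega_x\sum_{j,k}\lambda^x_j\beta_{jk}\Big[(\tau_{jk}-\tau^x_{jk})^2+\rho_{jk}-\tau_{jk}^2\Big]\lesssim\epsilon^2\kappa_x\omega_x.
\end{equation}
There are two cases.
\begin{enumerate}
\item[(a)] $x'\in T$. By~\eqref{eq:hash}, only $\psi_{x'}$ can be nonzero.
\begin{enumerate}
\item[(i)] Suppose $|\sigma_l(z)-\sigma_l(z^{x'})|<\eta$ for all $l$. By~\eqref{eq:active}, $I_{h_{x'}}$ lies between the two sets in Lemma~\ref{lem:select}(a), so $\omega_{x'}=1$. Distance functions are $1$-Lipschitz, so $|\tau_{jk}-\tau^{x'}_{jk}|\le|b_{jk}^\top(y-y^{x'})|$. Comparing~\eqref{eq:lagr} with~\eqref{eq:psi} gives~\eqref{eq:cut}.
\item[(ii)] Otherwise $\|y-y^{x'}\|\gtrsim1$. The squares $(b_{jk}^\top(y-y^{x'}))^2$ contribute at least $2^{-N}\kappa_{x'}\|y-y^{x'}\|^2\gtrsim\kappa_{x'}$ to~\eqref{eq:lagr}. The negative terms in~\eqref{eq:lagr} have total size $\lesssim\epsilon^2\kappa_{x'}$, and $\psi_{x'}(K)\lesssim\epsilon^2\kappa_{x'}$. Hence~\eqref{eq:cut} holds when $c_2$ is large.
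\end{enumerate}
\item[(b)] $x'\notin T$. Put $\mu=\gamma_{x'}+\sum_l\nu^{x'}_l\sigma_l(z)$. Then $\kappa_{x'}\le2^N\mu$, so~\eqref{eq:lagr} gives $w(z)\ge\mu/2$ when $c_2$ is large. For every $h$, \eqref{eq:kkt} at $x'$ and~\eqref{eq:active} give
\[
\|\Pi_{I_h}u\|\lesssim\kappa_{x'}+\sum_{l\notin I_h}\nu^{x'}_l\le2^N\mu+\frac{\mu}{2\eta}\lesssim\mu.
\]
Lemma~\ref{lem:select}(b) now yields $\kappa_x\omega_x\lesssim\mu$ for every $x\in T$. The right-hand side of~\eqref{eq:cut} is thus $\lesssim\epsilon^2\mu$, and so is at most $\mu/2$ when $c_2$ is large.\qed
\end{enumerate}
\end{proof}

The number of blocks in~\eqref{eq:K} depends only on $n,m,J$. If each $\sigma_l$ involves at most one continuous variable, every $\Pi_I$ is diagonal and each block splits into $2\times2$ blocks.

\begin{corollary}\label{cor:soc}
Suppose Assumptions 1 and 2 hold and each linear constraint involves at most one continuous variable. Then the condition $K\succeq0$ in~\eqref{eq:main} consists of $Jm^2(m+1)|\mathcal S|$ three-dimensional SOC constraints.
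\end{corollary}

This covers $y\ge0$, $y\in[0,1]^m$ and indicator constraints $0\le y_i\le x_i$, together with any linear constraints on $x$.

\section{Applications to Mixed-Integer Quadratically Constrained Programming}\label{sec:appl}

Fix $n,m,J$, the linear constraints, and an $N$ that is admissible for them. Let $\theta\in\R^D$, with $D\le N^3$, list the coefficients of $g_1,\dots,g_J$. Let $\Theta_N$ be the set of $\theta\in[-2^N,2^N]^D$ with $Q_j\succeq2^{-N}\mathrm{Id}$ for all $j$. The next result, proved in Appendix~\ref{app:proofs}, shows that the assumptions rarely fail. The linear constraints may be arbitrarily degenerate.

\begin{theorem}\label{thm:generic}
There is an absolute constant $c_3$ with the following property. The set of $\theta\in\Theta_N$ that violate Assumption 1 or 2, with $N^{c_3}$ in place of $N$, has volume at most $2^{-N}$. For $b\ge N^{c_3}$, it contains at most $2^{bD-N}$ points of any translate of the grid $2^{-b}\mathbb Z^D$.
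\end{theorem}

By the Borel--Cantelli lemma, almost every $\theta$ with all $Q_j\succ0$ satisfies both assumptions for all large $N$. Theorem~\ref{thm:generic} also gives a polynomial size bound in the smoothed sense.

\begin{corollary}\label{cor:smooth}
Take any rational instance of~\eqref{eq:Z} and a positive integer $t$ such that changing the entries of $\theta$ by at most $2^{-t}$ keeps $Q_j\succeq2^{-t}\mathrm{Id}$. Add to each entry of $\theta$ an independent uniformly random multiple of $2^{-b}$ from $[0,2^{-t}]$, where $b$ is a suitable polynomial in $t$ and the input length. With probability at least $1-2^{-t}$, the perturbed instance has the following properties.
\begin{enumerate}
\item[(a)] Equality~\eqref{eq:main} holds for a formulation constructed in polynomial time.
\item[(b)] $\conv(\cZ)$ is an affine image of the intersection of a BQP on polynomially many variables with an affine space and polynomially many semidefinite constraints of order $2m$. In the setting of Corollary~\ref{cor:soc}, these are three-dimensional SOC constraints.
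\end{enumerate}
\end{corollary}

\begin{proof}
Choose $N\ge t(D+1)$, polynomial in $t$ and the input length, so that all perturbed instances lie in $\Theta_N$. There are at least $2^{(b-t)D}$ outcomes, so (a) follows from Theorems~\ref{thm:main} and~\ref{thm:generic}.

For (b), let $\cM'$ be the mixed-binary linear set that projects onto $\cM$. For some polynomially bounded $L$, each vertex of $\conv(\cM')$ equals $v/v_0$ with $(v,v_0)$ integral, $v_0\ge1$, and entries of at most $L$ bits. Let $U$ consist of the origin and all such pairs with $v/v_0\in\cM'$. Then $\conv(\cM')=\{v:(v,1)\in\conv(U)\}$. Membership in $U$ is decided by a circuit of polynomial size. Give each input bit and each gate a binary variable. Correctness of all gates and acceptance are expressed by the vanishing of one nonnegative quadratic function of these variables. Hence $\conv(U)$ is an affine image of a face of a BQP, as in~\cite{Mak}.\qed
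\end{proof}

Part (b) shows that the strategy of~\cite{DCW}, which combines conic constraints with BQP cuts, can be made exact.

The proofs of Theorems~\ref{thm:main} and~\ref{thm:generic} are unchanged if $x$ is restricted to a set $\mathcal X\subseteq\{0,1\}^n$ and a fixed function $f_j(x)$ with $|f_j|\le2^N$ is subtracted from each $g_j$. Only the size of the linear system then depends on $\mathcal X$ and the $f_j$. So~\eqref{eq:main} also covers arbitrary nonlinear right-hand sides, as considered in~\cite{DCW}.

\section{Limits of the Reduction}\label{sec:lower}

A \emph{formulation of order $r$} for a convex set $C$ is a representation $C=\proj_z\{(z,K)\in\mathcal P:K\succeq0\}$, where $K$ is a symmetric $r\times r$ matrix and $\mathcal P$ is a polyhedron with any finite number of facets. Every extended formulation with linear, SOC and semidefinite constraints has this form, with $r$ at most the sum of the SOC dimensions and matrix orders.

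\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For every graph $G$ on $n$ vertices there is a set~\eqref{eq:Z} with $J=1$ and $m=2n+2$ such that the order of every formulation of $\conv(\cZ)$ is at least the semidefinite extension complexity of the stable set polytope of $G$.
\item[(b)] For infinitely many $n$ there is a set~\eqref{eq:Z} with $J=1$, $m\le n$, polynomially bounded integer coefficients, and no linear constraints other than $y\ge0$, such that every formulation of $\conv(\cZ)$ has order $2^{\Omega(n^{1/78})}$.
\end{enumerate}
\end{theorem}

Pelleriti and Pokutta~\cite[Main Theorem~4]{PP} give $n$-vertex graphs whose stable set polytopes have semidefinite extension complexity $2^{\Omega(n)}$, improving the bound $2^{\Omega(n^{1/13})}$ of~\cite{LRS}. By (a), the conic part of the disjunctive formulation is therefore optimal in the worst case, up to the constant in the exponent. By (b), no semidefinite system of polynomial size extends the theorem of~\cite{DCW} to all instances with $y\ge0$.

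Bounds on extension complexity count linear inequalities, so they do not apply directly. The following lemma removes the linear part.

\begin{lemma}\label{lem:ties}
Let $C$ have a formulation of order $r$. Let $z^i(t)\in C$, where $i$ ranges over a finite set and $t$ over an infinite set $\mathcal T$. There are an infinite set $\mathcal T'\subseteq\mathcal T$ and matrices $K^i(t)\succeq0$ of order at most $r$ with the following property. For every affine $w$ that is nonnegative on $C$, there is $\Lambda\succeq0$ such that
\[
\langle\Lambda,K^i(t)\rangle\le w(z^i(t))\quad\text{for all $i$ and all }t\in\mathcal T',
\]
with equality for every $i$ such that $w(z^i(\alpha))=0$ for some $\alpha\in\mathcal T'$.
\end{lemma}

\begin{proof}
Restrict $K$ to the sum of the ranges of all feasible matrices, so that some feasible $K$ is positive definite. Choose a feasible lift $(z^i(t),K^i(t))$ of each point. Since $\mathcal P$ has finitely many faces, there is an infinite $\mathcal T'$ on which, for each $i$, the smallest face containing the lift does not depend on $t$. By duality~\cite[Theorem~31.1]{Roc}, there is $\Lambda\succeq0$ such that $w(z)-\langle\Lambda,K\rangle$ is nonnegative on $\mathcal P$. If $w(z^i(\alpha))=0$, this affine function vanishes at the lift of $z^i(\alpha)$, and hence on the smallest face containing that lift.\qed
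\end{proof}

For (b) we need a lower bound for a partly specified matrix. Let $q\ge3$ be odd, and divide $k=4q^{39}$ coordinates into $P=q^{13}$ blocks of size $4P^2$. A \emph{transversal} $S$ contains one coordinate from each block. For $\xi\in\{0,1\}^k$ put $v=v(S,\xi)=\sum_{i\in S}\xi_i$, and let
\[
M(v)=\frac{(2v-q)^2-1}{q^2-1}.
\]
Then $M(0)=1$ and $M\ge0$ on the integers. The next lemma is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:rank}
Let $\Gamma(S,\xi)=\langle\Lambda_S,K_\xi\rangle$ with $\Lambda_S,K_\xi\succeq0$ of order $r$. Suppose that $\Gamma\le M(v)+P^{-2}$ everywhere and that $\Gamma\ge1-P^{-2}$ whenever $v=0$. If $q$ is sufficiently large, then $r>2^q$.
\end{lemma}

\begin{proof}[of Theorem \ref{thm:lower}]
(a) Use continuous variables $y^0,\dots,y^n\in\R^2$. Impose $x_i+x_{i'}\le1$ on the edges of $G$, together with $\|y^i\|_\infty\le x_i$ and $\|y^i-y^0\|_\infty\le1-x_i$ for $i\in[n]$. These force $y^i=x_iy^0$. The strictly convex constraint
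\[
\|y^0\|^2+\frac1n\sum_{i=1}^n(y^i)^\top(y^i-y^0)\le1
\]
then says that $\|y^0\|\le1$. For a stable set $x$ and $t\in(0,1)$, let $z^x(t)\in\cZ$ be the point with $y^0=(\cos t,\sin t)$. Apply Lemma~\ref{lem:ties} and take distinct $\alpha,t\in\mathcal T'$.

For each facet inequality $\ell(x)\ge0$ of the stable set polytope, the product $\ell(x)(1-y^0_1\cos\alpha-y^0_2\sin\alpha)$ agrees on $\cZ$ with an affine function. It is nonnegative on $\cZ$ and vanishes at every $z^x(\alpha)$. Hence $\langle\Lambda_\ell,K^x(t)\rangle=(1-\cos(t-\alpha))\,\ell(x)$ for all $\ell$ and $x$. This is a semidefinite factorization of the slack matrix, and (a) follows from the factorization theorem~\cite{GPT}.

(b) Use binary variables $\xi_i$ and $\xi_{ii'}$ for $i,i'\in[k]$ with $i<i'$, and nonnegative variables $\zeta,y_i,y_i'$. Thus $n=\Theta(q^{78})$. Abbreviate
\begin{gather*}
s_i=y_i+y_i',\qquad\bar s=\frac1k\sum_is_i,\qquad e_i=(1-\xi_i)y_i+\xi_iy_i',\\
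\pi=\sum_{i<i'}\big(\xi_i\xi_{i'}+\xi_{ii'}(3-2\xi_i-2\xi_{i'})\big).
\end{gather*}
The quadratic constraint is
\[
\sum_i\big(y_i^2+(y_i')^2+2e_i+k^4(s_i-\bar s)^2\big)+\pi\le\zeta-\zeta^2.
\]
All terms on the left are nonnegative, and the right side is at most $1/4$. So on $\cZ$ we have $\pi=0$, which means $\xi_{ii'}=\xi_i\xi_{i'}$. We also have $y_i,y_i'\le1/2$, which gives $2y_iy_i'\le e_i$. Therefore
\begin{equation}\label{eq:hard}
\zeta-\zeta^2\ge k\bar s^2+\sum_i\big(e_i+k^4(s_i-\bar s)^2\big).
\end{equation}

For $0<t\le1/(2k)$, let $\zeta_t$ be the smaller root of $\zeta-\zeta^2=kt^2$. Let $z^\xi(t)\in\cZ$ be given by $y_i=t\xi_i$, $y_i'=t(1-\xi_i)$ and $\zeta=\zeta_t$. For a transversal $S$ and $0<\alpha\le1/(2k)$, put
\[
w_{S,\alpha}=\zeta-\zeta^2+(\zeta-\zeta_\alpha)^2+2k\alpha\Big(\sum_{i\in S}y_i-\bar s\Big)+k\alpha^2\big(M(v)+vk^{-3}\big).
\]
This function is affine once $M(v)$ is expressed through the $\xi_i$ and $\xi_{ii'}$. We have $e_i+2k\alpha y_i\ge2k\alpha\xi_is_i$ and $k^4(s_i-\bar s)^2+2k\alpha s_i\ge2k\alpha\bar s-\alpha^2k^{-2}$. With~\eqref{eq:hard}, these give
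\[
w_{S,\alpha}\ge k\big(\bar s^2+2\alpha(v-1)\bar s+\alpha^2M(v)\big)\quad\text{on }\cZ.
\]
For $v=0$ the right side is $k(\bar s-\alpha)^2$. For $v\ge1$ it is nonnegative because $\bar s\ge0$. Thus $w_{S,\alpha}\ge0$ on $\cZ$. Moreover,
\begin{equation}\label{eq:slack}
\frac{w_{S,\alpha}(z^\xi(t))}{k\alpha^2}=M(v)+\frac v{k^3}+\frac{t^2}{\alpha^2}+2(v-1)\frac t\alpha+\frac{(\zeta_t-\zeta_\alpha)^2}{k\alpha^2},
\end{equation}
which is zero when $v=0$ and $t=\alpha$.

Apply Lemma~\ref{lem:ties} with $\mathcal T$ a sequence tending to zero. Choose $\alpha,t\in\mathcal T'$ with both $\alpha$ and $t/\alpha$ small. Since $\zeta_\alpha=O(k\alpha^2)$, the value~\eqref{eq:slack} is then within $P^{-2}$ of $M(v)$. The matrix $\Gamma(S,\xi)=\langle\Lambda_{S,\alpha},K^\xi(t)\rangle/(k\alpha^2)$ is at most~\eqref{eq:slack}, with equality when $v=0$. Lemma~\ref{lem:rank} gives $r>2^q$.\qed
\end{proof}

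\section{Conclusions}

For almost all data, the convexification of~\eqref{eq:Z} reduces exactly to that of a mixed-binary linear set, and the reduction has polynomial size with high probability. In the worst case no such reduction exists, even for one ellipsoid with sign constraints. These results are structural. The polytope $\conv(\cM)$ generally has exponentially many facets, the polynomials in our bounds are large, and we make no claim about running times in practice. It remains open whether SOC constraints suffice in Theorem~\ref{thm:main} for general linear constraints, and whether Theorem~\ref{thm:lower}(b) holds with a fixed number of continuous variables.

\begin{thebibliography}{99}
\bibitem{AG} Atamt\"urk, A., G\'omez, A.: Submodularity in conic quadratic mixed 0--1 optimization. Oper. Res. 68 (2020)
\bibitem{BPR} Basu, S., Pollack, R., Roy, M.-F.: On the combinatorial and algebraic complexity of quantifier elimination. J. ACM 43 (1996)
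\bibitem{BHH} Beach, B., Hildebrand, R., Huchette, J.: Compact mixed-integer programming formulations in quadratic optimization. J. Global Optim. 84 (2022)
\bibitem{BN} Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. 26 (2001)
\bibitem{CS} Ceria, S., Soares, J.: Convex programming for disjunctive convex optimization. Math. Program. 86 (1999)
\bibitem{Choi} Choi, S., Fattahi, S., G\'omez, A., Han, S., Lozano, L.: Convexification of mixed-integer quadratic optimization via decision diagrams. arXiv:2608.22815 (2026)
\bibitem{DCW} Du, G., Chen, R., Wei, L.: On the convexification of a class of mixed-integer conic sets. arXiv:2511.00452 (2025)
\bibitem{FG} Fattahi, S., G\'omez, A.: Probabilistically exact convexification of mixed-integer quadratic optimization with indicators. arXiv:2611.15492 (2026)
\bibitem{FKS} Fredman, M.L., Koml\'os, J., Szemer\'edi, E.: Storing a sparse table with $O(1)$ worst case access time. J. ACM 31 (1984)
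\bibitem{GPT} Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. 38 (2013)
\bibitem{Gri} Grigoriev, D.: Complexity of Positivstellensatz proofs for the knapsack. Comput. Complexity 10 (2001)
\bibitem{KKLS} K{\i}l{\i}n\c{c}-Karzan, F., K\"u\c{c}\"ukyavuz, S., Lee, D., Shafieezadeh-Abadeh, S.: Conic mixed-binary sets: convex hull characterizations and applications. arXiv:2012.14698
\bibitem{LRS} Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. STOC (2015). arXiv:1411.6317
\bibitem{Mak} Maksimenko, A.N.: An analog of the Cook theorem for polytopes. Russian Math. 56 (2012)
\bibitem{PP} Pelleriti, N., Pokutta, S.: Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)
\bibitem{Raz} Razborov, A.A.: Quantum communication complexity of symmetric predicates. Izv. Math. 67 (2003)
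\bibitem{Roc} Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
\bibitem{She} Sherstov, A.A.: The pattern matrix method. SIAM J. Comput. 40 (2011)
\bibitem{WAGK} Wei, L., Atamt\"urk, A., G\'omez, A., K\"u\c{c}\"ukyavuz, S.: On the convex hull of convex quadratic optimization problems with indicators. Math. Program. 204 (2024)
\bibitem{Yar} Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Netw. 94 (2017)
\bibitem{Yom} Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. 264 (1983)
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app:proofs}

We use the following consequence of Cramer's rule. If a short vector lies in the span of a set of short vectors, it is a combination of them whose coefficients have $\ell_1$-norm $\lesssim1$.

\begin{proof}[of Lemma \ref{lem:select}]
The ranges of $\Pi_{I(t)}$ for $t=1,3,\dots,2m+3$ are $m+2$ nested subspaces of $\R^m$. Hence $\Pi_{I(2h-1)}=\Pi_{I(2h+1)}=:\Pi$ for some $h\in[m+1]$, and $\Pi_I=\Pi$ for every $I$ in between.

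We first show that $\|\Pi u\|\gtrsim\|\lambda\|_1$. The implicit constants do not depend on $\eta$. Choose $I'\subseteq I(2h+1)$ indexing a basis of the gradients $\nabla\sigma_l$, $l\in I(2h+1)$. The flat $F$ defined by $I'$ over the binary part of $\bar z$ contains a point $z'$ with $\|z'-\bar z\|\lesssim\eta$. For small $\eta$ we get $\max_jg_j(z')<2^{-N}$. Assumption 1 then gives $z''\in F$ with $\max_jg_j(z'')\le-2^{-N}$.

Let $e$ be the $y$-part of $z''-z'$. Then $\Pi e=e$ and $\|e\|\lesssim1$. If $g_j(\bar z)=0$, convexity gives $\nabla g_j(\bar z)^\top e\le-2^{-N-1}$ for small $\eta$. If $\sigma_l(\bar z)=0$, then $\nabla\sigma_l^\top e=0$. Hence $u^\top e\ge2^{-N-1}\|\lambda\|_1$, which proves the claim.

Let $\mathcal D$ be the set of all columns of all projectors $\Pi_I$. By the claim, some column $e^0$ of $\Pi$ has $|u^\top e^0|\gtrsim\|\lambda\|_1$. By Cramer's rule there is $H\lesssim1$ such that $e^0$ is not in the span of
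\[
\mathcal D'=\{e\in\mathcal D:|u^\top e|<|u^\top e^0|/H\}.
\]
Let $a^0$ be the projection of $e^0$ onto the orthogonal complement of $\mathcal D'$. It is short and satisfies $(e^0)^\top a^0>0$. So $\Pi a^0$ is short and nonzero, and $a=a^0/\|\Pi a^0\|$ satisfies $\|a\|\lesssim1$ and (a). If all columns of $\Pi_I$ lie in $\mathcal D'$, then $\Pi_Ia=0$. Otherwise $\|\Pi_Iu\|\ge|u^\top e^0|/H\gtrsim\|\lambda\|_1$. This proves (b).\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:generic}]
The proof is a quantitative Sard argument, in the spirit of~\cite{Yom}. We use quantifier elimination in the following form~\cite{BPR}. Consider a formula over the reals with a bounded number of quantifier blocks, $N^{O(1)}$ variables, and $N^{O(1)}$ polynomials of bounded degree. It is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are $\lesssim1$. In particular, the set it defines meets each line in $\lesssim1$ intervals or points.

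\emph{Step 1: Assumption 1.} There are at most $2^N$ flats. Adding a constant to all $g_j$ adds the same constant to $\min_F\max_jg_j$. So the set $\mathcal E_0$ of $\theta\in\Theta_N$ with $|\min_F\max_jg_j|<\varrho$ for some flat has volume $\lesssim\varrho$. Fix $\varrho\gtrsim1$ so that this volume is at most $2^{-N-2}$.

\emph{Step 2: bounded witnesses.} Put $d=n+m$. Let $\delta\in(0,1)$; no implicit constant below depends on $\delta$. Suppose $\theta\in\Theta_N\setminus\mathcal E_0$ and some $w$ is $\delta$-tangent at $md+1$ distinct points $x^i$. Let $F_i,\Pi_i,z^i,\lambda^i$ be the corresponding data in~\eqref{eq:tangent}. Order them so that $\kappa_i=\|\lambda^i\|_1$ satisfies $0<\kappa_0\le\dots\le\kappa_{md}$, and put $u=\nabla w$.

By~\eqref{eq:tangent}, $\|\Pi_iu\|\lesssim\kappa_i$. The flat $F_i$ contains a point with all $g_j\le-\varrho$. By~\eqref{eq:tangent} and convexity, $w$ increases by at least $\varrho\kappa_i$ from $z^i$ to that point. Hence some column $e^i$ of $\Pi_i$ satisfies $\kappa_i\lesssim|u^\top e^i|\lesssim\kappa_i$. Among the $m+1$ nonzero vectors $e^0,e^d,\dots,e^{md}\in\R^m$, one lies in the span of its predecessors. Cramer's rule gives $\kappa_{i+d}\lesssim\kappa_i$ for some $i$.

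Keep these $d+1$ consecutive indices, renumber them $0,\dots,d$, and scale $w$ and the multipliers so that $\kappa_0=1$. The affine hull of $F_0\cup\dots\cup F_d$ has an affine basis of short points, each lying in some $F_i$, and $|w|\lesssim1$ at these points. We may therefore replace $w$ by an affine function of norm $\lesssim1$ with the same restriction to each $F_i$. Thus, for a fixed $H\lesssim1$, the parameter $\theta$ has a \emph{witness}: a tuple $(w,(z^i,\lambda^i)_{i=0}^d)$ that satisfies $z^i\in F_i$, $\lambda^i\ge0$, \eqref{eq:tangent}, and
\[
1\le\kappa_i\le H,\qquad1/H\le\|w\|\le H,\qquad|w(z^i)|\le H\delta.
\]

\emph{Step 3: witnesses are rare.} Fix flats $F_0,\dots,F_d$ over distinct points $x^i$. Let $\mathcal B$ be the set of $\theta\in\Theta_N$ that have a witness for them. Suppose that $\mathcal B$ has volume at least $2^{-N(d+2)-2}$. We show that $\delta\gtrsim1$.

The witnesses of $\theta$ form a compact set. Choose the lexicographically smallest one. This choice is semialgebraic, hence continuously differentiable on an open subset of $\mathcal B$ of full measure. Let $\phi(\theta)$ be a coefficient of $w$ or one of the values $\gamma_i=w(z^i)$. By quantifier elimination, each level set of $\phi$ on a line has $\lesssim1$ isolated points. The one-dimensional area formula and Fubini's theorem give
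\[
\int_{\mathcal B}|\partial\phi/\partial\theta_t|\,d\theta\lesssim\sup|\phi|\qquad(t\in[D]).
\]
By Markov's inequality, there is a point of the open subset at which all partial derivatives of $w$ have norm $\lesssim1$ and all partial derivatives of the $\gamma_i$ have absolute value $\lesssim\delta$.

At this point, differentiate $\gamma_i=(w+(\lambda^i)^\top g)(z^i)$ in the direction that adds a quadratic polynomial $\Delta$ to every $g_j$. The term containing $\dot z^i$ vanishes by~\eqref{eq:tangent}. The term containing $\dot\lambda^i$ vanishes because $\lambda^i_j$ is locally zero whenever $g_j(z^i)<0$. Hence $\dot\gamma_i=\dot w(z^i)+\kappa_i\Delta(z^i)$. So for every quadratic $\Delta$ there is an affine function $A_\Delta=-\dot w$ with
\begin{equation}\label{eq:closure}
\|A_\Delta\|\lesssim\|\Delta\|,\qquad|A_\Delta(z^i)-\kappa_i\Delta(z^i)|\lesssim\delta\|\Delta\|\quad(i=0,\dots,d).
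\end{equation}

Fix $i$, and let $\ell_t\in\{x_t,1-x_t\}$ equal $1$ at $x^i$. Put $f_0=1$ and $f_t=A_{f_{t-1}\ell_t}$ for $t\in[n]$. Since $n\le N$, iterating~\eqref{eq:closure} gives $\|f_n\|\lesssim1$ and $|f_n(z^{i'})-\kappa_i^n\mathbf 1[i'=i]|\lesssim\delta$ for all $i'$. Let $V$ be the square matrix with rows $(1,(z^i)^\top)$. Collecting the coefficient vectors of the functions $f_n/\kappa_i^n$ gives a matrix $W$ with $\|W\|\lesssim1$ and $\|VW-\mathrm{Id}\|\lesssim\delta$. Either $\|VW-\mathrm{Id}\|\ge1/2$, or $V$ is invertible with $\|V^{-1}\|\lesssim1$. In the second case $1/H\le\|w\|\lesssim\max_i|\gamma_i|\le H\delta$. In both cases $\delta\gtrsim1$.

\emph{Step 4: conclusion.} Take $\delta=2^{-N^c}$ with $c$ a large absolute constant. By Step 3, each of the at most $2^{N(d+1)}$ sets $\mathcal B$ has volume less than $2^{-N(d+2)-2}$. Their union with $\mathcal E_0$ has volume at most $2^{-N-1}$. By Steps 1 and 2, it contains every violating $\theta$ when $c_3$ is large. This union meets each line in $\lesssim1$ intervals or points. Replacing integrals by grid sums, one coordinate at a time, shows that $2^{-bD}$ times its number of grid points differs from its volume by $\lesssim2^{-b}$. The grid bound follows.\qed
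\end{proof}

\begin{proof}[of Lemma \ref{lem:rank}]
Suppose $r\le2^q$, and put $h=(q-1)/2$. Expectations are over uniform $S$ and $\xi$, and $\xi_S\in\{0,1\}^P$ lists the selected bits. Step 1 follows Razborov~\cite{Raz} and Sherstov~\cite{She}. Step 2 adapts the argument of Lee, Raghavendra and Steurer~\cite{LRS}.

\emph{Step 1: on average, $\Gamma$ is close to $M(v)$ for $v\le q$.} Let $G(\omega)=\E[\Gamma\mid\xi_S=\omega]$. Its Fourier coefficient at $T\subseteq[P]$ is $\E[\Gamma(S,\xi)\chi_T(\xi_S)]$. With respect to the uniform probability measures, the kernel $\chi_T(\xi_S)$ has operator norm at most $(2P)^{-|T|}$ by Parseval's identity. The matrix $\Gamma$ has rank at most $r^2$ and entries in $[0,P^2]$, so its trace norm is at most $rP^2$. The coefficients with $|T|>2q$ therefore have total absolute value at most $rP^2\sum_{j>2q}2^{-j}\le P^{-2}$. By symmetrization, $\bar G(v)=\E[\Gamma\mid v]$ is within $P^{-2}$ of a polynomial of degree at most $2q$. Write this polynomial as $M+R$.

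We have $|R|\le2P^2$ at the integers of $[0,P]$, and $|R|\le2P^{-2}$ at $0$, $h$ and $h+1$. The Markov inequality for polynomials gives $\|R'\|_\infty\le8q^2\|R\|_\infty/P$ on $[0,P]$. It follows that $\|R\|_\infty\le4P^2$, and then that $\|R'''\|_\infty=O(q^6/P)$. Interpolation at $0,h,h+1$ gives $|R|=O(q^9/P)$ on $[0,q]$. Hence $|\bar G(v)-M(v)|=O(q^{-4})$ for $v=0,\dots,q$.

By Grigoriev~\cite{Gri}, in the form given in~\cite[Section~5.1]{LRS}, there is a function $\Psi:\{0,1\}^q\to\R$ with $|\Psi|\le L:=q^{3/2}$ such that $\E[\Psi f^2]\ge0$ for all $f$ of degree at most $h$ and $\E[\Psi(\omega)((2|\omega|-q)^2-1)]=-1$. Therefore $\E[\Psi(\omega)\bar G(|\omega|)]\le-1/(2q^2)$.

This expectation is an average over the following restrictions: choose $q$ blocks, and fix $S$ and $\xi$ in the other blocks with all selected bits zero. Pass to one restriction, with $S$ and $\xi$ now ranging over $q$ blocks, for which
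\begin{equation}\label{eq:neg}
\E[\Psi(\xi_S)\Gamma(S,\xi)]\le-1/(2q^2).
\end{equation}
On it, $0\le\Gamma\le2$.

\emph{Step 2: inequality~\eqref{eq:neg} is impossible.} Restrict to the range of $\E\Lambda_S$ and change basis so that $\E\Lambda_S=\mathrm{Id}$. Then $\tr K_\xi\le2$. Replace $\Lambda_S$ by zero whenever $\tr\Lambda_S>rq^4$. This affects at most a fraction $q^{-4}$ of the transversals, so it changes the left side of~\eqref{eq:neg} by $o(q^{-2})$. That left side is now $\E\langle\Phi(\xi),K_\xi\rangle$, where $\Phi(\xi)=\E_S[\Psi(\xi_S)\Lambda_S]$ has degree at most $q$ and operator norm at most $L$.

Put $B=(\mathrm{Id}-\Phi/L)^{q^6}$, which has degree at most $q^7$. Let $B_S$ keep the Fourier terms of $B$ that involve at most $h$ coordinates of $S$. Then $\E_\xi[\Psi(\xi_S)\|\Lambda_S^{1/2}B_S\|_F^2]\ge0$. A given term is dropped with probability at most $(q^7/(4P^2))^{h+1}\le q^{-8q}$ over $S$. The Parseval identity and the Cauchy--Schwarz inequality give
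\[
\E\tr(\Phi B^2)=\E\big[\Psi(\xi_S)\|\Lambda_S^{1/2}B\|_F^2\big]\ge-2Lrq^4q^{-4q}\,\E\tr B^2\ge-q^{-10}\,\E\tr B^2.
\]
Thus $\E\tr\varphi(\Phi)\ge0$, where $\varphi(t)=(t+q^{-10})(1-t/L)^{2q^6}$. We have $\varphi\le2L$ on $[-L,L]$, and $\varphi(t)\le-\frac12q^{-3}\exp(q^{3/2})$ for $t\le-q^{-3}$. So $\Phi(\xi)$ has an eigenvalue below $-q^{-3}$ with probability at most $4Lrq^3\exp(-q^{3/2})=o(q^{-4})$. It follows that
\[
\E\langle\Phi(\xi),K_\xi\rangle\ge-2q^{-3}-2L\cdot o(q^{-4})=-o(q^{-2}),
\]
which contradicts~\eqref{eq:neg} for large $q$.\qed
\end{proof}

\section{Mixed-Binary Linear Description of $\cM$}\label{app:milp}

All variables below have bounds $\lesssim1$. Hence a disjunction between two linear systems, or a product with a binary variable, has a standard exact mixed-binary linear description.

Choose $L=N^{O(1)}$ such that $|b_{jk}^\top y|\le2^L\epsilon$ on $\cM$. For each $(j,k)$, put $t_0=|b_{jk}^\top y|$ and $t_i=\min\{t_{i-1},\,2^{L-i+1}\epsilon-t_{i-1}\}$ for $i\in[L]$. Then $t_L=\tau_{jk}$ and
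\[
(b_{jk}^\top y)^2-\tau_{jk}^2=\sum_{i=1}^L2^{L-i+1}\epsilon\,(t_{i-1}-t_i).
\]
Every other nonlinear monomial of $g_j$ contains a binary factor, so~\eqref{eq:fold} becomes linear. Condition~\eqref{eq:active} is one disjunction for each $(h,l)$. The indicators $\mathbf 1[x\in S]$ are obtained by dividing $\sum_i2^{i-1}x_i$ by each prime, with the quotient written in binary and one binary variable for each remainder.

Finally, let $G$ be the matrix with rows $\nabla\sigma_l^\top$. For $t\in\{1,\tau_{jk},\rho_{jk}\}$, the product $t\Pi_{I_h}$ is the unique matrix of the form $X=t\,\mathrm{Id}-G^\top Y$ such that row $l$ of $GX$ vanishes for $l\in I_h$ and row $l$ of $Y$ vanishes for $l\notin I_h$. By Cramer's rule, $Y$ can be taken with entries of absolute value $\lesssim1$. Multiplying by $\mathbf 1[x\in S]$ gives the blocks~\eqref{eq:K}. The system has $N^{O(1)}$ variables and constraints, and for rational data all its coefficients are computable in polynomial time.

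\end{document}
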